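\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\agX}{\overline{\mathcal{X}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title{\LARGE\bf Networked Aggregative Games That Are Lipschitz Only over Feasible Aggregates: A Sharp Relaxation Threshold and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $n$-player networked aggregative games whose pseudo-gradient is $\mu$-strongly monotone and whose local gradients are $L$-Lipschitz only over the feasible aggregates, with $\kappa=L/\mu\ge2$. Under these assumptions, Zhu, Zhang and You stated a linear rate independent of $n$ for a projected tracking algorithm with relaxation parameter $\beta$. We show that this statement fails and determine what replaces it. For every symmetric positive semidefinite weight matrix there is an exact threshold $\beta^*$ that depends on the network alone. If $\beta\le\beta^*$ and the gradient step-size is at most $\mu/(16L^2)$, the algorithm converges on every game, and it does so linearly from a common initial action. If $\beta>\beta^*$, then for every gradient step-size it fails to converge on some game with smooth, jointly convex costs. For lazy weights, $1/\beta^*$ has the order of the hitting time of the random walk, which is at least $n-1$. No other oracle algorithm removes the dependence on $n$: for large $\kappa$, $n\ge\kappa^2$ and high dimension, the optimal time constant on bounded-degree expanders is $\Theta(\kappa\log n)$, even with randomization and unrestricted messages.
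\end{abstract}

\section{INTRODUCTION}

In a networked aggregative game (NAG), each player pays a cost determined by its own action and by the average of all actions, and it can talk only to its neighbors in a graph. The usual way to seek a Nash equilibrium (NE) is to estimate the average by dynamic consensus \cite{zm} and to evaluate the local gradient at the estimate \cite{koshal}. Messages then have the size of one action, regardless of the number $n$ of players.

Zhu, Zhang and You \cite{zzy} combined this scheme with a relaxation step, in which a player moves only a fraction $\beta$ of the way to its projected-gradient point. They stated a linear rate that depends only on the monotonicity constant $\mu$, the Lipschitz constant $L$ and the spectral gap $\gamma$ of the network. Linear convergence has also been proved for a proximal algorithm \cite{bianchi}, and for a closely related relaxed algorithm by singular perturbations \cite{carnevale}. These two works require Lipschitz continuity for all values of the aggregate. In contrast, \cite{zzy} requires it only over the set $\agX$ of aggregates that the players can actually produce.

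The weaker requirement is natural, because the game and its NE do not depend on the costs outside $\agX$. However, $\agX$ is the average of $n$ private action sets. No player knows it, and the estimates may leave it. This possibility is not treated in \cite{zzy}, where Step~1 of the proof of Proposition~1 applies the Lipschitz bound at an estimate.

In this work, we determine what can be achieved under the weaker requirement. The weight matrix $W$ is symmetric and positive semidefinite, as in the experiments of \cite{zzy}, and $\kappa=L/\mu\ge2$.

(a) We find the exact range $\beta\le\beta^*(W)$ in which the algorithm of \cite{zzy}, with a gradient step-size $\alpha\le\mu/(16L^2)$, converges on all games. Beyond this range, no $\alpha$ works for all games. For lazy weights, $\beta^*$ has the order of the reciprocal of the hitting time, so it is $O(1/n)$ even when $\gamma$ is constant. The convergence claim of \cite[Props.~1--2]{zzy} already fails on the complete $20$-player network used there.

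(b) We show that relaxation keeps the estimates feasible. If $\beta\le\beta^*$ and the players start from a common action, no estimate ever leaves $\agX$ and the convergence is linear. With $O(\gamma^{-1}\log n)$ mixing steps per iteration, one may take $\beta=1/2$.

(c) We prove that a factor $\log n$ is unavoidable for all randomized algorithms with gradient and projection oracles. For large $\kappa$, $n\ge\kappa^2$ and high dimension, the optimal time constant on bounded-degree expanders is $\Theta(\kappa\log n)$. On large subdivided expanders it is $\Theta(\kappa\gamma^{-1/2}\log n)$, and no network is worse.

The closest lower bounds that we know are $\Omega(\sqrt{\kappa/\gamma})$ for decentralized optimization \cite{scaman} and $\Omega(\kappa/\sqrt\gamma)$ for decentralized sums of monotone operators \cite{kovalev}. They concern globally Lipschitz problems and span methods, and they do not grow with $n$. Our proof of (c) uses a skew-symmetric chain as in \cite{zhz}, and random hidden directions with dead zones as in \cite{ws}. The new ingredient makes each link of the chain inaccessible until one player has heard from many others. In (a) and (b), we use the classical relation between nonnegative impulse responses and the absence of overshoot \cite{farina}. The sign condition that arises is a relative of the anti-maximum principle \cite{cp}.

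Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} evaluates the threshold on standard networks, and Section~\ref{sec:con} concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_{\cX}$ is the projection onto $\cX$. We write $J=\frac1n\mathbf 1\mathbf 1^\T$. For a matrix, $P\ge0$ is meant entrywise. An $n\times n$ matrix acts blockwise on a stack $x=[x_1;\cdots;x_n]$. We use $0^0=1$.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Networked Aggregative Games}

Player $i\in\{1,\dots,n\}$, $n\ge2$, chooses $x_i\in\cX_i\subset\R^p$ and pays $f_i(x_i,\bar x)$, where $\bar x=\frac1n\sum_jx_j$. Let $\cX=\prod_i\cX_i$ and $\agX=\frac1n\sum_i\cX_i$. Define
\[
F_i(x_i,z)=\nabla_{x_i}f_i(x_i,z)+\tfrac1n\nabla_zf_i(x_i,z),\qquad
\phi(x)=[F_1(x_1,\bar x);\cdots;F_n(x_n,\bar x)].
\]
The algorithm of \cite{zzy} has parameters $\alpha>0$ and $\beta\in(0,1]$. It starts from $v^0=x^0\in\cX$ and repeats
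\begin{equation}\label{eq:alg}
\begin{aligned}
\hv^{k+1}&=Wv^k, &
\hx_i^{k+1}&=\Pi_{\cX_i}[x_i^k-\alpha F_i(x_i^k,\hv_i^{k+1})],\\
x^{k+1}&=(1-\beta)x^k+\beta\hx^{k+1},\qquad &
v^{k+1}&=\hv^{k+1}+x^{k+1}-x^k .
\end{aligned}
\end{equation}
We call $x^0$ a \emph{common start} if $x_1^0=\dots=x_n^0$. Zero production in a Cournot game is an example. An algorithm has \emph{time constant} $\tau$ if its error after $k$ communication rounds is at most $Ce^{-k/\tau}$ times the initial error, where $C$ does not depend on the game or on $p$.

\subsection{Assumptions and Known Facts}

\begin{assum}\label{as:game}
Each $\cX_i$ is nonempty, compact and convex. Each $f_i$ is continuously differentiable on $\R^p\times\R^p$, and $x_i\mapsto f_i(x_i,x_i/n+y)$ is convex on $\cX_i$ for every $y$.
\end{assum}

\begin{assum}\label{as:mon}
$\ip{\phi(x)-\phi(x')}{x-x'}\ge\mu\|x-x'\|^2$ for all $x,x'\in\cX$, where $\mu>0$.
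\end{assum}

\begin{assum}\label{as:lip}
Each $F_i$ is $L$-Lipschitz on $\cX_i\times\agX$.
\end{assum}

These are the assumptions of \cite{zzy}, with the costs defined everywhere so that \eqref{eq:alg} always makes sense. Let $\Gamma(\mu,L)$ be the class of games, of any dimension $p$, that satisfy them. Throughout, $\kappa=L/\mu\ge2$. Each such game has a unique NE $x^*$, characterized by $\ip{\phi(x^*)}{x-x^*}\ge0$ for all $x\in\cX$ \cite[Thm.~2.3.3]{fp}. Since $n\|\bar x-\bar x'\|^2\le\|x-x'\|^2$, the map $\phi$ is $\sqrt2L$-Lipschitz on $\cX$.

\begin{assum}\label{as:net}
The graph $\cG$ is undirected and connected. The matrix $W\ge0$ is symmetric and positive semidefinite, $W\mathbf 1=\mathbf 1$, and $w_{ij}>0$ exactly when $i=j$ or $(i,j)$ is an edge.
\end{assum}

Assumption~\ref{as:net} is in force from now on. We call $W$ \emph{lazy} if $w_{ii}\ge1/2$ for all $i$, which implies semidefiniteness. Write $W=J+\sum_{m=2}^n\sigma_m\psi_m\psi_m^\T$ with orthonormal $\psi_m\perp\mathbf 1$ and $1>\sigma=\sigma_2\ge\dots\ge\sigma_n\ge0$. Let $\gamma=1-\sigma$.

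Let $H_j$ be the expected time for the random walk $W$ to reach $j$ from a uniformly random node. By \cite[Lemma~2.11]{af},
\begin{equation}\label{eq:H}
H_j=n\sum_{t\ge0}(W^t-J)_{jj}=n\sum_{m\ge2}\frac{\psi_m(j)^2}{1-\sigma_m}.
\end{equation}
We call $H=\max_jH_j$ the \emph{hitting time}. Averaging \eqref{eq:H} over $j$ gives $H\ge\max\{n-1,1/\gamma\}$.

\section{MAIN RESULTS}\label{sec:main}

We first define and estimate the threshold. Then we prove that it decides the convergence of \eqref{eq:alg}. Finally, we turn to arbitrary algorithms.

\subsection{The Relaxation Threshold}

Put $\lambda=1-\beta$ and, for $k\ge0$,
\begin{equation}\label{eq:P}
P_k=P_k(\beta)=W^{k+1}-\beta\sum_{t=1}^k\lambda^{k-t}W^t .
\end{equation}

\begin{lem}\label{lm:rep}
For any sequence $\hx^1,\hx^2,\dots$, the three linear updates in \eqref{eq:alg} give
\begin{equation}\label{eq:rep}
\hv^{k+1}=P_kx^0+\beta\sum_{l=1}^kP_{k-l}\hx^l .
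\end{equation}
Moreover, $P_k\to0$ geometrically, and
\begin{equation}\label{eq:sum}
P_k+\beta\sum_{t<k}P_t=W^{k+1},\qquad \beta\sum_{t\ge0}P_t=J.
\end{equation}
\end{lem}

\begin{proof}
We have $\hv^{k+1}=W^{k+1}x^0+\sum_{l=1}^kW^{k+1-l}(x^l-x^{l-1})$ and $x^l=\lambda^lx^0+\beta\sum_{t=1}^l\lambda^{l-t}\hx^t$. Substitution gives \eqref{eq:rep}. Taking $\hx^l=x^0$ for all $l$ gives the first identity in \eqref{eq:sum}. Separating $J$ in \eqref{eq:P} gives
\begin{equation}\label{eq:PJ}
P_k=\lambda^kJ+(W-J)^{k+1}-\beta\sum_{t=1}^k\lambda^{k-t}(W-J)^t,
\end{equation}
which decays geometrically. The second identity follows as $k\to\infty$.
\end{proof}

\begin{defin}
A number $\beta\in(0,1]$ is \emph{admissible} if $P_k(\beta)\ge0$ for all $k$. The \emph{relaxation threshold} $\beta^*=\beta^*(W)$ is the supremum of the admissible numbers.
\end{defin}

\begin{lem}\label{lm:thr}
The admissible numbers form the interval $(0,\beta^*]$, and
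\begin{equation}\label{eq:bounds}
\frac1{2H}\le\beta^*\le\min\Big\{\gamma,\ \frac1{H-n+1}\Big\},
\end{equation}
where $1/0=\infty$. If $W$ is lazy and $n\ge4$, then $\beta^*\le4/H$. If $\sigma\le1/(n+2)$, then $\beta^*\ge1/2$.
\end{lem}

\begin{proof}
\textbf{Step 1: The interval.} Let $0<\beta'<\beta$ and $\lambda'=1-\beta'$. With parameter $\beta'$, zero inputs produce $x^k=\lambda'^kx^0$. With parameter $\beta$, the same sequence is produced by $\beta\hx^l=(\beta-\beta')\lambda'^{\,l-1}x^0$. Hence \eqref{eq:rep} gives
\[
P_k(\beta')=P_k(\beta)+(\beta-\beta')\sum_{l=1}^k\lambda'^{\,l-1}P_{k-l}(\beta).
\]
So $\beta'$ is admissible whenever $\beta$ is. Admissibility is also a closed condition in $(0,1]$.

\textbf{Step 2: The lower bound.} Let $\beta=1/(2H)\le\gamma/2$, so that $\lambda-\sigma_m\ge(1-\sigma_m)/2$. Write $P_k=WA_k$ with $A_k=W^k-\beta\sum_{t=0}^{k-1}\lambda^{k-1-t}W^t$. Since $(W^t-J)_{jj}\ge0$,
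\[
\lambda^{-k}(A_k)_{jj}\ge\frac1n-\beta\sum_{t\ge0}\lambda^{-t-1}(W^t-J)_{jj}
=\frac1n-\beta\sum_{m\ge2}\frac{\psi_m(j)^2}{\lambda-\sigma_m}\ge\frac{1-2\beta H_j}n\ge0 .
\]
For $i\ne j$, let $\pi_s$ be the probability that the walk from $i$ first reaches $j$ at time $s$. Then $(W^t)_{ij}=\sum_{s=1}^t\pi_s(W^{t-s})_{jj}$. The sequence $(A_k)$ is a convolution of $(W^t)$ with a scalar sequence, so $(A_k)_{ij}=\sum_{s=1}^k\pi_s(A_{k-s})_{jj}\ge0$. Thus $P_k\ge0$.

\textbf{Step 3: The upper bound.} It is trivial if $\sigma=0$. Let $\sigma>0$ and let $\beta<1$ be admissible. Taking differences in \eqref{eq:P} gives
\[
\lambda^{-k}P_k=W-\sum_{t=1}^k\lambda^{-t}W^t(I-W).
\]
If $\lambda\le\sigma$, the trace of this matrix tends to $-\infty$. Hence $\lambda>\sigma$, that is, $\beta<\gamma$. By Step~1, $\beta=1$ is then not admissible. Dividing \eqref{eq:PJ} by $\lambda^k$ and letting $k\to\infty$ gives
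\[
1\ge n\beta\sum_{t\ge1}\lambda^{-t}(W^t-J)_{jj}\ge\beta(H_j-n+1).
\]

\textbf{Step 4: The special cases.} If $W$ is lazy and $n\ge4$, the term $t=1$ in \eqref{eq:H} gives $H-n+1\ge n/2-1\ge(n-1)/3$. Hence $H\le4(H-n+1)$. If $\sigma\le1/(n+2)$ and $\beta=1/2$, then \eqref{eq:PJ} gives $\|P_k-2^{-k}J\|\le2^{-k}\sigma/(1-2\sigma)\le2^{-k}/n$. Hence $P_k\ge0$.
\end{proof}

\subsection{Convergence Analysis}

\begin{prop}\label{pr:conv}
Let $\beta\le\beta^*$ and $\alpha\le\mu/(16L^2)$. For every game in $\Gamma(\mu,L)$ and every $x^0\in\cX$, the iterates of \eqref{eq:alg} converge to $x^*$. If $x^0$ is a common start, then $\hv_i^{k+1}\in\agX$ for all $i$ and $k$, and
\begin{equation}\label{eq:rate}
\|x^k-x^*\|^2\le(1-\alpha\beta\mu/2)^k\|x^0-x^*\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $g^k$ be the stack of the vectors $F_i(x_i^k,\hv_i^{k+1})$. Let $\epsilon_k$ be its distance from the stack of the vectors $F_i(x_i^k,\Pi_{\agX}[\hv_i^{k+1}])$. We derive a contraction perturbed by $\epsilon_k$ and then control $\epsilon_k$.

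\textbf{Step 1: A perturbed contraction.} Put $\xi_k=\|x^k-x^*\|$, $e_k=\|v^k-Jx^k\|$, $u=\hx^{k+1}$ and $d=\|u-x^k\|$. By induction $Jv^k=Jx^k$. Hence $e_{k+1}\le\sigma e_k+\beta d$, and by convexity
\begin{equation}\label{eq:e}
e_{k+1}^2\le\sigma e_k^2+\beta^2d^2/\gamma .
\end{equation}
Projection onto $\agX$ does not increase the distance to $\bar x^k$. Therefore $\|g^k-\phi(u)\|\le\sqrt2Ld+Le_k+\epsilon_k$.

We have $\ip{u-x^k+\alpha g^k}{u-x^*}\le0$ and $\ip{\phi(u)}{u-x^*}\ge\mu\|u-x^*\|^2$. With Young's inequality, these give
\begin{align*}
\|u-x^*\|^2&\le\xi_k^2-d^2-\alpha\mu\|u-x^*\|^2+\tfrac\alpha\mu\|g^k-\phi(u)\|^2\\
&\le(1-\tfrac{\alpha\mu}2)\xi_k^2-\tfrac12d^2+\tfrac{3\alpha}\mu(L^2e_k^2+\epsilon_k^2).
\end{align*}
The second line uses $\|u-x^*\|^2\ge\xi_k^2/2-d^2$ and $\alpha\mu+6\alpha L^2/\mu\le1/2$.

Let $V_k=\xi_k^2+\frac\gamma{2\beta}e_k^2$. Combine the last bound with $\xi_{k+1}^2\le\lambda\xi_k^2+\beta\|u-x^*\|^2$ and \eqref{eq:e}. The terms in $d^2$ cancel. Since $\beta\le\gamma$ by \eqref{eq:bounds}, the coefficient of $\frac\gamma{2\beta}e_k^2$ is $\sigma+6\alpha\beta^2L^2/(\mu\gamma)\le1-\gamma/2$. Thus
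\begin{equation}\label{eq:V}
V_{k+1}\le(1-\alpha\beta\mu/2)V_k+(3\alpha\beta/\mu)\epsilon_k^2 .
\end{equation}

\textbf{Step 2: An arbitrary start.} By \eqref{eq:rep}, \eqref{eq:sum} and $P_t\ge0$, we can write $\hv_i^{k+1}=\sum_j(W^{k+1})_{ij}y_j$ with $y_j\in\cX_j$. So the estimates stay in a compact set and lie within $O(\sigma^k)$ of $\agX$. Uniform continuity of $F_i$ on compact sets gives $\epsilon_k\to0$. Then $V_k\to0$ by \eqref{eq:V}.

\textbf{Step 3: A common start.} If $x_j^0=x_c$ for all $j$, then \eqref{eq:rep} and \eqref{eq:sum} give
\[
\hv_i^{k+1}=\frac1n\sum_j\Big[x_c+\sum_{l=1}^kn\beta(P_{k-l})_{ij}(\hx_j^l-x_c)\Big].
\]
The inner coefficients are nonnegative and, by \eqref{eq:sum}, add up to at most one. Hence the $j$-th bracket lies in $\cX_j$, and $\hv_i^{k+1}\in\agX$. Now $\epsilon_k=0$ and $e_0=0$, so \eqref{eq:V} gives \eqref{eq:rate}.
\end{proof}

Next we show that the threshold is exact. The idea is that a pulse in one player's action later pushes an estimate out of $\agX$, where it sets off the next pulse.

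\begin{prop}\label{pr:div}
Let $\beta^*<\beta\le1$ and $\alpha>0$. There are a game in $\Gamma(\mu,2\mu)$ and a common start from which \eqref{eq:alg} does not converge. All players have the same box as action set, and each $f_i$ is infinitely differentiable and jointly convex on $\R^p\times\R^p$.
\end{prop}

\begin{proof}
\textbf{Step 1: Choose the constants.} There are players $i,j$, possibly equal, for which the summable sequence
\[
a_k=\beta(P_k)_{ij}=\beta(P_k)_{ji}
\]
has a negative minimum $-\eta$. Let $k_0$ and $k_1$ be its first and last minimizers. If $\beta=1$, then $\sigma>0$, since $\beta^*(J)=1$. In that case we take $i=j$ with $\psi_2(j)\ne0$. Then $a_0>0$, and $a_k=-\sum_m\sigma_m^k(1-\sigma_m)\psi_m(j)^2$ is strictly increasing for $k\ge1$. So $k_0=k_1=1$ when $\beta=1$.

Choose $\delta\in(0,\eta/4]$ such that $a_k\ge-\eta+4\delta$ whenever $a_k\ne-\eta$. Put $c=1+1/\alpha$ and $T=k_0+1$. Choose $A\ge\mu+c+1/\alpha$ such that, if $\beta<1$, also $A\beta\lambda^{k_1}\ge4\delta$. Choose an even $M\ge2$ with
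\begin{equation}\label{eq:M}
\sum_{k\ge MT}|a_k|\le\delta,\qquad A\lambda^{MT-1}\le\delta .
\end{equation}
Let $\Psi$ be smooth and convex, with $\Psi=0$ on $(-\infty,\eta-3\delta]$ and $\Psi'=1$ on $[\eta-2\delta,\infty)$. Let $\Psi_0$ be smooth, with $\Psi_0=0$ on $(-\infty,0]$, $0\le\Psi_0''\le\mu/2$ and $\Psi_0'$ unbounded. Choose $\Lambda>0$ with $\Psi_0'(\beta\Lambda)\ge A$.

\textbf{Step 2: Define the game.} An action $y$ has coordinates $y(m)\in[0,1]$ for $m\in\mathbb Z_M$, and one more coordinate $y(\circ)\in[0,\Lambda]$. The \emph{owner} of $m$ is $o(m)=j$ for even $m$ and $o(m)=i$ for odd $m$. Player $l$ has the cost
\begin{align*}
f_l(y,z)={}&\frac\mu2\|y\|^2+c\sum_my(m)+\frac\Lambda\alpha y(\circ)
+\sum_{m:\,o(m)=l}\Psi\big(-z(m-1)-Ay(m)\big)\\
&+\mathbf 1_{\{l=j\}}\Psi_0\big(y(\circ)-\lambda\Lambda-y(0)\big).
\end{align*}
It is smooth and jointly convex. The terms with $\Psi$ vanish near $\cX_l\times\agX$. There, $f_l$ does not depend on $z$, and its Hessian in $y$ lies between $\mu I$ and $2\mu I$. So the game belongs to $\Gamma(\mu,2\mu)$. All entries of $\phi(0)$ are positive, so $x^*=0$. Every player starts with $y(\circ)=\Lambda$ and all other coordinates zero.

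\textbf{Step 3: Identify the trajectory.} Let $t_s=1+sT$ for $s\ge0$. We claim that $\hx_{o(s)}^{t_s}(s\bmod M)=1$ for every $s$, and that all other entries of all $\hx^k$ are zero. Assume this for $\hx^1,\dots,\hx^k$. We compute $\hx^{k+1}$.

The $\circ$-entry of every $F_l$ is at least $\Lambda/\alpha$. Hence that entry of $\hx_l$ is always zero, and $x_l^k(\circ)=\lambda^k\Lambda$. Consequently $\Psi_0'$ is at least $A$ when $k=0$, and it is zero when $k\ge1$.

Fix $m$, let $l=o(m)$, and put $\theta=-\hv_l^{k+1}(m-1)-Ax_l^k(m)$. If coordinate $m-1$ has had no pulse up to time $k$, then $\theta\le0$. Otherwise, let $t_s\le k$ be the time of its latest pulse. By \eqref{eq:rep} and \eqref{eq:M},
\[
|\hv_l^{k+1}(m-1)-a_{k-t_s}|\le\delta .
\]
There are three cases.
\begin{itemize}
\item If $k-t_s=k_0$, all pulses of coordinate $m$ are at least $MT-1$ steps old. So $x_l^k(m)\le\lambda^{MT-1}$ and $\theta\ge\eta-2\delta$.
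\item If $k-t_s$ is a later minimizer of $(a_k)$, then $\beta<1$ and $0\le k-t_{s+1}\le k_1$. So $x_l^k(m)\ge\beta\lambda^{k_1}$ and $\theta\le\eta-3\delta$.
\item Otherwise $a_{k-t_s}\ge-\eta+4\delta$, and again $\theta\le\eta-3\delta$.
\end{itemize}
Thus $\Psi'(\theta)=1$ if $k+1=t_{s+1}$, and $\Psi'(\theta)=0$ otherwise.

Where the claim prescribes a pulse, the corresponding gradient entry is therefore at most $\mu+c-A\le-1/\alpha$, and the projection returns $1$. Every other entry indexed by $\mathbb Z_M$ is at least $c-1/n\ge1/\alpha$, where $1/n$ accounts for $\frac1n\nabla_zf_l$. There the projection returns $0$. This proves the claim.

In particular, the sequence $\hx^k$ has no limit. Since $\beta\hx^{k+1}=x^{k+1}-\lambda x^k$, neither does $x^k$.
\end{proof}

\begin{rem}[The rate of \eqref{eq:alg}]\label{rem:rate}
Any fixed pair $(\alpha,\beta)$ that works for all of $\Gamma(\mu,L)$ has $\beta\le\beta^*$, even if only common starts are allowed. For $\cX_i=[0,1]$, $f_i=\mu x_i^2/2$ and $x_i^0=1$, we have $x^*=0$ and $x_i^k\ge(1-\beta)^k$. Hence, for lazy $W$ and common starts, the best time constant of \eqref{eq:alg} is $\Omega(H)$ and $O(\kappa^2H)$.

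Repeated mixing helps. Replace $W$ by $W^t$ with $t=\lceil\gamma^{-1}\log(n+2)\rceil$. By Lemma~\ref{lm:thr}, $\beta=1/2$ becomes admissible. From a common start, the time constant is then $O(\kappa^2\gamma^{-1}\log n)$ communication rounds.
\end{rem}

\begin{rem}[Stronger assumptions]\label{rem:global}
Suppose that $F_i$ is $L$-Lipschitz on $\cX_i\times\R^p$, or that the players know $\agX$ and evaluate $F_i$ at $\Pi_{\agX}[\hv_i^{k+1}]$. Then the proof of \eqref{eq:V} applies with $\epsilon_k=0$ for every $\beta\le\gamma$. This gives the time constant $O(\kappa^2/\gamma)$. So a linear rate independent of $n$, as stated in \cite{zzy}, does hold under either additional hypothesis.
\end{rem}

\subsection{A Lower Bound for All Oracle Algorithms}

We now show that, without these additional hypotheses, no other algorithm recovers a rate independent of $n$.

An \emph{oracle algorithm with budget $B$} runs in stages $0,1,2,\dots$. In each stage, player $i$ makes at most $B$ adaptive queries. A query returns either $(f_i,\nabla f_i)$ at any point of $\R^p\times\R^p$, or $\Pi_{\cX_i}$ at any point of $\R^p$. Between stages, neighbors exchange arbitrary messages. At the end of stage $k$, player $i$ outputs $x_i^k$. The players know $\cG$, $\mu$ and $L$, and they may share random coins.

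Let $r=r(\cG,\kappa)$ be the smallest radius of a ball in $\cG$ that contains more than $n/\kappa$ players.

\begin{prop}\label{pr:low}
There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge\kappa^2$. For all $k$ and $B$, there is a dimension $p$ such that every oracle algorithm with budget $B$ satisfies
\[
\|x^k-x^*\|\ge\frac14\exp\Big(-\frac{Ck}{\kappa r}\Big)\|x^*\|>0
\]
with probability at least $1/2$ on some game in $\Gamma(\mu,L)$ of dimension $p$. The game has infinitely differentiable costs, and $0$ is a common start.
\end{prop}

\begin{proof}
\textbf{Step 1: Auxiliary functions.} There is a smooth monotone map $h:\R^2\to\R^2$ with $h(w)=0$ for $\|w\|\le2$ and
\begin{equation}\label{eq:h}
\|h(w)-(w_2,-w_1)\|,\ \ \|Dh(w)\|,\ \ \|D^2h(w)\|\ \le C_0
\end{equation}
for all $w$, where $C_0\ge1$ is absolute. To build it, multiply $(w_2,-w_1)$ by a smooth radial function that is $0$ for $\|w\|\le3$ and $1$ for $\|w\|\ge4$. The Jacobian of the product is skew-symmetric outside the annulus $3\le\|w\|\le4$. Then add a large multiple of the gradient of $\Phi(\|w\|)$, where $\Phi$ is smooth, $\Phi=0$ on $[0,2]$, $\Phi''>0$ on $(2,5)$, and $\Phi''=0$ elsewhere. The Hessian of $\Phi(\|w\|)$ is positive semidefinite everywhere and positive definite on the annulus, so the sum is monotone.

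Let $\mathrm{sat}:\R\to[-3,3]$ be smooth, $1$-Lipschitz and equal to the identity on $[-2,2]$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi(t)=0$ for $|t|\le1/2$ and $\chi(t)=1$ for $|t|\ge1$. Put
\[
K=8C_0,\qquad c=L/K,\qquad\delta=\mu/c=K/\kappa,\qquad q=1-(3C_0+5)\delta .
\]
Choose $\kappa_0$ so that $q\ge1/2$. We will choose, in this order, a large integer $S$, a small $\rho>0$, a small $\epsilon>0$ and a large integer $d$.

\textbf{Step 2: A random game.} Let $\R^p=E_1\oplus\dots\oplus E_S$, where each $E_s$ consists of $n+1$ copies of $\R^d$. Draw one uniform unit vector in each copy, all independently. Call those in $E_s$ the \emph{direction} $u_s$ and the \emph{tags} $t_{1s},\dots,t_{ns}$. With $\mathbb B_s$ the unit ball of $E_s$, set
\[
b_{js}=u_s+t_{js},\qquad \cX_j=\prod_{s=1}^Sq^s\operatorname{conv}\big(\{b_{js}\}\cup\rho\mathbb B_s\big).
\]
Let $U_s=[u_s,u_{s+1}]$, and define
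\begin{gather*}
\zeta_s(y)=\frac1n\sum_j\mathrm{sat}\big(nq^{-s}\ip y{t_{js}}\big),\qquad
g_s=\chi(\zeta_s/\delta),\qquad G_s=1-(1-g_s)(1-g_{s+1}),\\
Q(y)=-cu_1+c\big(1-\chi(\|y\|/R)\big)\sum_{s=1}^{S-1}G_s(y)\,\delta q^s\,U_sh\Big(\frac{U_s^\T y}{\delta q^s}\Big),\qquad R=8S .
\end{gather*}
The costs are $f_j(x_j,z)=\mu\|x_j\|^2+\ip{x_j}{Q(z-x_j/n)}$. They are smooth, they satisfy Assumption~\ref{as:game}, and
\[
F_j(x_j,z)=2\mu x_j+Q(z-x_j/n).
\]

\textbf{Step 3: Verify Assumptions~\ref{as:mon} and \ref{as:lip}.} Let $Q^0$ be $Q$ with the factors $G_s$ and $1-\chi$ replaced by $1$. It is monotone. Its summands with even $s$ act on mutually orthogonal planes, and so do those with odd $s$. Hence $\|DQ^0\|\le2cC_0$.

We claim that $Q(y)=Q^0(y)$ for $y\in\agX-\cX_i/n$. First, $\|y\|\le R/2$, so the factor $1-\chi$ equals $1$. Next, the $E_s$-component of $y$ has the form $q^s(\frac1n\sum_ja_jb_{js}+w)$ with $|a_j|\le1$ and $\|w\|\le2\rho$. For small $\rho$, all arguments of $\mathrm{sat}$ lie in $[-2,2]$, and
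\[
|\zeta_s(y)-q^{-s}\ip y{u_s}|\le2\rho\sqrt{n+1}\le0.4\,\delta .
\]
If the $s$-th summand of $Q^0(y)$ is nonzero, then $\|U_s^\T y\|>2\delta q^s$. So $|\ip y{u_{s'}}|\ge1.4\,\delta q^{s'}$ for some $s'\in\{s,s+1\}$. Then $g_{s'}(y)=1$ and $G_s(y)=1$, which proves the claim.

It follows that $F_i$ has Lipschitz constant at most $2\mu+4cC_0\le L$ on $\cX_i\times\agX$. It also follows that, on $\cX$,
\[
\phi_i(x)=2\mu x_i+Q^0(\bar x)+\Delta_i(x),\qquad\Delta_i(x)=Q^0(\bar x-x_i/n)-Q^0(\bar x).
\]
The stack of the terms $Q^0(\bar x)$ is monotone in $x$. Since $\|U_s^\T x_i\|\le\sqrt2q^s$, the bound \eqref{eq:h} gives $\|DQ^0(\bar x-x_i/n)-DQ^0(\bar x)\|\le3cC_0/(n\delta)$. The stack of the $\Delta_i$ thus has Lipschitz constant at most
\[
\frac{3cC_0}{n\delta}+\frac{2cC_0}n\le\frac{5C_0\kappa^2}{K^2n}\,\mu\le\mu .
\]
So $\phi$ is $\mu$-strongly monotone on $\cX$.

\textbf{Step 4: Find the NE.} We show that $x_j^*=\sum_sq^sb_{js}$. At $y=\bar x^*-x_j^*/n$, we have $\ip y{u_s}=(1-\frac1n)q^s$. The vector $Q^0(y)$ lies in the span of the directions. By \eqref{eq:h},
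\[
\ip{Q^0(y)}{u_s}\le c(1-\tfrac1n)(q^{s+1}-q^{s-1})+cC_0\delta(q^s+q^{s-1})
\le\big(3C_0\mu-c(1-q)\big)q^s=-5\mu q^s .
\]
For $s=1$, the term $-cu_1$ takes the place of the missing summand. For $s=S$, only positive terms are missing. Hence $\ip{\phi_j(x^*)}{b_{js}}\le-\mu q^s$.

The norm of $\phi_j(x^*)$ does not depend on $\rho$, $d$ or the draw. So, for small $\rho$, the point $b_{js}$ minimizes $\ip{\phi_j(x^*)}{\cdot}$ over $\{b_{js}\}\cup\rho\mathbb B_s$ for every $s$. Thus $x^*$ is the NE.

\textbf{Step 5: Limit the information.} Note that $r\ge1$. Say that stage $t$ belongs to \emph{phase} $s=1+\lfloor t/r\rfloor$. In phase $s$, define \emph{truncated oracles} by two changes: replace $g_{s'}$ by $0$ for $s'\ge s$, and replace the factors of $\cX_j$ with $s'>s$ by $q^{s'}\rho\mathbb B_{s'}$. The truncated oracles of player $j$ depend only on $u_1,\dots,u_s$, on the tags of levels below $s$, and on its own tag $t_{js}$.

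Run the algorithm with the truncated oracles. At most $r-1$ communication rounds take place between the stages of one phase. So a query or output of player $i$ in phase $s$ is independent of each of the following \emph{hidden} vectors:
\begin{itemize}
\item all directions and tags of levels above $s$;
\item the tags $t_{js}$ of all players $j$ at distance at least $r$ from $i$.
\end{itemize}
By the definition of $r$, at most $n/\kappa$ tags of level $s$ are not hidden.

Let $y$ denote a projection query, an output, or the vector $z-x_i/n$ of a cost query. Let $y_{s'}$ be its component in $E_{s'}$. For each hidden $w\in E_{s'}$, Markov's inequality shows that
\begin{equation}\label{eq:hid}
|\ip yw|\le\epsilon\|y_{s'}\|
\end{equation}
fails with probability at most $1/(d\epsilon^2)$. The number of such pairs $(y,w)$ up to stage $k$ is bounded independently of $d$. So, for large $d$, all of them satisfy \eqref{eq:hid} with probability at least $1/2$.

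On this event, the true oracles return the same answers. Consider a cost query. If $\|y\|>R$, both versions of $Q$ equal $-cu_1$ near $y$. If $\|y\|\le R$ and $s'\ge s$, then for small $\epsilon$,
\[
|\zeta_{s'}(y)|\le3/\kappa+nq^{-S}\epsilon R<\delta/2 ,
\]
so $g_{s'}$ vanishes near $y$. Now consider a projection query and a level $s'>s$. For small $\epsilon$, we have $\ip{y_{s'}}{b_{is'}}\le2\epsilon\|y_{s'}\|\le\rho\|y_{s'}\|$. Hence the projection of $y_{s'}$ onto the ball $q^{s'}\rho\mathbb B_{s'}$ also satisfies the optimality condition at the point $q^{s'}b_{is'}$. It is therefore the projection onto the whole factor. By induction over the queries, the true and truncated runs coincide.

\textbf{Step 6: Bound the error.} Let $s=1+\lfloor k/r\rfloor$, and take $S$ so large that $q^{2(S-s)}\le1/2$. For $y=x_i^k$ and $s'>s$, the bound \eqref{eq:hid} with $\epsilon\le1/2$ gives
\[
\|y_{s'}-q^{s'}b_{is'}\|^2\ge(2-4\epsilon^2)q^{2s'}\ge q^{2s'} .
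\]
Since $\|x^*\|^2=2n\sum_{s'=1}^Sq^{2s'}$, we obtain
\[
\|x^k-x^*\|\ge\tfrac12q^s\|x^*\|\ge\tfrac14e^{-2(1-q)k/r}\|x^*\| .
\]
This is the stated bound with $C=2K(3C_0+5)$. Its probability is at least $1/2$ over the game and the coins together, so the same holds for some fixed game.
\end{proof}

Finally, we show that the bound is attained on expanders. We measure time constants from the common start $0$, with a query budget independent of $p$. A randomized algorithm must meet its error bound at each stage with probability greater than $1/2$.

\begin{prop}\label{pr:tight}
On every network, the time constant $O(\kappa\gamma^{-1/2}\log n)$ is attained with messages in $\R^p$ and gradient queries in $\cX_i\times\agX$. For $\kappa\ge\kappa_0$, this order is optimal among oracle algorithms on the following networks:
\begin{itemize}
\item[(i)] any family with bounded degree and $\gamma$ bounded below, when $n\ge\kappa^2$; here the order is $\Theta(\kappa\log n)$;
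\item[(ii)] for each integer $\ell\ge1$, all sufficiently large members of a family with $\gamma=\Theta(\ell^{-2})$, with constants independent of $\ell$.
\end{itemize}
\end{prop}

\begin{proof}
Use the extragradient method $y=\Pi_\cX[x-\eta\phi(x)]$, $x^+=\Pi_\cX[x-\eta\phi(y)]$. For a $\sqrt2L$-Lipschitz map, its standard estimate \cite[Sec.~12.1.2]{fp} is
\[
\|x^+-x^*\|^2\le\|x-x^*\|^2-(1-2\eta^2L^2)\|x-y\|^2-2\eta\ip{\phi(y)}{y-x^*}.
\]
For $\eta=1/(2L)$, the right side is at most $(1-\frac1{2\kappa})\|x-x^*\|^2$. Compute the two averages exactly along a breadth-first tree. This gives the time constant $O(\kappa\operatorname{diam}\cG)$.

As in \cite{cfm}, take a Chebyshev polynomial of degree $O(\gamma^{-1/2}\log n)$ that equals $1$ at $1$ and has modulus below $1/n$ on $[0,\sigma]$. Its value at $W$ has positive entries. Hence $\operatorname{diam}\cG=O(\gamma^{-1/2}\log n)$.

By Proposition~\ref{pr:low}, every time constant is $\Omega(\kappa r)$. If all degrees are at most $D$, then $(D+1)^r>n/\kappa\ge\sqrt n$. This proves (i).

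For (ii), take a family of $3$-regular graphs on $N$ nodes whose Laplacian gaps are bounded below \cite{hlw}. Replace each edge by a path of length $\ell$, so that $n=\Theta(N\ell)$, and give every edge the weight $1/6$. A ball of radius $t$ has $O(\ell\,2^{t/\ell})$ nodes. So $r=\Omega(\ell\log n)$ once $N$ is large in terms of $\kappa$ and $\ell$.

To estimate $\gamma$, let $a$ be a function on the nodes, and let $\mathcal E$ be the sum of its squared differences over the edges. Let $\bar a$ be its mean over the original nodes. Expansion and the Cauchy--Schwarz inequality along the paths show that $\sum(a-\bar a)^2=O(\ell\mathcal E)$ over the original nodes. A second use of Cauchy--Schwarz gives $O(\ell^2\mathcal E)$ over all nodes. So $\gamma=\Omega(\ell^{-2})$ and $r=\Omega(\gamma^{-1/2}\log n)$. Finally, $r\le\operatorname{diam}\cG$ gives $\gamma=O(\ell^{-2})$.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

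Consider the complete network in the experiments of \cite{zzy}, with $n=20$, $w_{ii}=1/2$ and $w_{ij}=1/38$. Here $\sigma=9/19$, and \eqref{eq:H} gives $H-n+1=19\sigma/(1-\sigma)=17.1$. Hence $\beta^*<0.06$. For $\kappa=2$, Propositions~1 and 2 of \cite{zzy} assert linear convergence for all small $\alpha$ whenever
\[
\beta<\frac{1-\sigma^2}{2\sigma\kappa\sqrt{7+11\sigma^2}}\approx0.133 .
\]
At $\beta=0.1$, our Proposition~\ref{pr:div} gives a counterexample for every $\alpha$. The Cournot games simulated in \cite{zzy} have affine $F_i$, so they are covered by Remark~\ref{rem:global}.

Table~\ref{tb} compares the threshold with the spectral gap for lazy simple random walks. It follows from Lemma~\ref{lm:thr} and standard estimates of gaps and hitting times \cite{af,lp}. Among these networks, the two quantities differ most on the best-connected ones.

\begin{table}[h]
\caption{Orders of the Spectral Gap and the Relaxation Threshold.}\label{tb}
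\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Complete graph or expander & Hypercube & Square torus & Ring\\
\hline
$\gamma$ & $1$ & $1/\log n$ & $1/n$ & $1/n^2$\\
\hline
$\beta^*$ & $1/n$ & $1/n$ & $1/(n\log n)$ & $1/n^2$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:con}

We have studied NAGs whose Lipschitz constant is given only over the feasible aggregates. For symmetric positive semidefinite weights and a small gradient step-size, relaxed projected tracking converges on all such games exactly when $\beta\le\beta^*$. For lazy weights, this threshold is set by the hitting time. For large condition numbers, $n\ge\kappa^2$ and high dimension, the optimal time constant of oracle algorithms on bounded-degree expanders is $\Theta(\kappa\log n)$.

We have not treated nonsymmetric or time-varying weights. The optimal time constant also remains open for $n<\kappa^2$, in fixed dimension, and on graphs where $r(\cG,\kappa)$ is much smaller than the diameter.

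\begin{thebibliography}{99}

\bibitem{zm} M.~Zhu and S.~Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol.~46, no.~2, pp.~322--329, 2010.

\bibitem{koshal} J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Operations Research}, vol.~64, no.~3, pp.~680--704, 2016.

\bibitem{zzy} R.~Zhu, J.~Zhang, and K.~You, ``Networked aggregative games with linear convergence,'' arXiv:2105.05465, 2021.

\bibitem{bianchi} M.~Bianchi, G.~Belgioioso, and S.~Grammatico, ``Fast generalized Nash equilibrium seeking under partial-decision information,'' \emph{Automatica}, vol.~136, 110080, 2022.

\bibitem{carnevale} G.~Carnevale, F.~Fabiani, F.~Fele, K.~Margellos, and G.~Notarstefano, ``Distributed equilibrium seeking in aggregative games: linear convergence under singular perturbations lens,'' in \emph{IEEE Conference on Decision and Control}, pp.~3918--3923, 2024.

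\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{International Conference on Machine Learning}, 2017.

\bibitem{kovalev} D.~Kovalev, A.~Beznosikov, A.~Sadiev, M.~Persiianov, P.~Richt\'arik, and A.~Gasnikov, ``Optimal algorithms for decentralized stochastic variational inequalities,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{zhz} J.~Zhang, M.~Hong, and S.~Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Mathematical Programming}, vol.~194, 2022.

\bibitem{ws} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{farina} L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

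\bibitem{cp} Ph.~Cl\'ement and L.~A. Peletier, ``An anti-maximum principle for second-order elliptic operators,'' \emph{Journal of Differential Equations}, vol.~34, 1979.

\bibitem{fp} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{af} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}. Monograph, 2002, recompiled 2014.

\bibitem{cfm} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~7, no.~3, 1994.

\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bulletin of the American Mathematical Society}, vol.~43, no.~4, 2006.

\bibitem{lp} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society, 2017.

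\end{thebibliography}
\end{document}
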